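# The Limits of Proportional Coordinate Sampling With Fresh and Stale Gradients

Claude

*Autonomous unpublished manuscript*

***Abstract*—Proportional stochastic coordinate descent, due to Ghassemi and Sarwate, draws a coordinate with probability proportional to the magnitude of its partial derivative. We determine the best worst-case error of methods built on this rule. The objective is convex on $\mathbb R^d$, has $L$-Lipschitz component-wise gradients and a minimizer of $\ell_1$ norm at most $R$, and attains its minimum on each coordinate subspace. A method starts at the origin, makes $T$ draws from $B$ full gradients, and may change only the coordinates it has drawn. All other computation is free. For $B\le T\le d/16$, the optimal expected error is, up to absolute constants,**

$$LR^2\min\Big\{1,\ \frac{d^2}{T^3}+\frac{d^2}{T^2B^3}\Big\}.$$

**If uniform draws are also allowed, the last term improves to $1/B^3$, which is again optimal. With fresh gradients, we also find the optimal error for probabilities proportional to any power $p\ge1$ of the magnitudes.**

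## I. Introduction

Coordinate methods can use the gradient to decide where to work. Ghassemi and Sarwate [1] proposed *proportional stochastic coordinate descent* (PSCD), which selects coordinate $j$ with probability $|\nabla_jf(w)|/\|\nabla f(w)\|_1$. Suppose that $f$ is convex with $L$-Lipschitz component-wise gradients and has a minimizer within $\ell_1$ distance $R$ of the starting point. Their bound on the expected error after $T$ iterations is then $dLR^2/T$. Each iteration needs a full gradient, and they asked how reusing stale gradients would affect the rate. This paper determines how much proportional sampling can achieve under the best possible update rule, and how many full gradients it needs.

Adaptive sampling has been studied extensively since then. Stich, Raj and Jaggi [2] showed that, for equal component-wise Lipschitz constants, the proportional rule maximizes the guaranteed progress of one unbiased step. Related methods use dual residuals or duality gaps, sometimes with periodic recomputation or a uniform component [3]–[5]. Powers of the residual have been used for linear systems [6], [7]. These analyses proceed through the progress of a single step. For greedy selection, the importance of the $\ell_1$ geometry is well understood [8], [9], and minimizing over all selected coordinates gives error $O(LR^2/T)$ [8]. We know of no earlier matching upper and lower bounds for proportional sampling over this function class, with either fresh or stale gradients.

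We consider all methods that change only the coordinates they have drawn. This allows arbitrary step sizes, momentum, averaging, and exact minimization over the drawn coordinates. We count only draws and full gradients. We assume that the restricted minima are attained, and we work in the range $T\le d/16$, where most coordinates are never drawn.

We first treat fresh gradients and show that the optimal error is of order $LR^2\min\{1,d^2/T^3\}$. Thus a small constant fraction of $LR^2$ is reached after order $d^{2/3}$ draws. Uniform sampling needs order $d$ draws for this, and greedy selection needs a constant number. Sampling by the $p$-th power of the partial derivatives gives the exponent $2/(p+2)$ in place of $2/3$.

Our main result concerns a budget of $B\le T$ full gradients. The term $d^2/T^3$ is then joined by $d^2/(T^2B^3)$, so a gradient can be reused for about $T^{2/3}$ draws before the rate deteriorates. An optimal method draws both from the newest distribution and from the average of the earlier ones. Allowing uniform draws, which does not improve the rate with fresh gradients, reduces the additional term to $1/B^3$.

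Several ingredients have precedents. The inequalities for restricted minimizers are those used in [8]. Resampling from a residual in rounds appears in matrix approximation [10], using a random sample to control the unsampled items goes back at least to Clarkson [11], and defensive mixtures are standard in importance sampling [12]. Our support restriction is a sampled version of the zero-respecting condition of [13]. One of our hard instances contains Nesterov's chain [14]. The $1/B^3$ lower bound adapts a known smoothed-maximum construction [15], [16] so that it withstands uniform draws.

## II. Preliminaries

### A. Notation

We write $[d]=\{1,\dots,d\}$, and $e^j$ is the $j$-th standard basis vector. A vector is *supported on* $S\subseteq[d]$ if it vanishes outside $S$. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants. For $g\ne0$ and $p\ge1$, define the distribution

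$$P^{(p)}_g(j)=\frac{|g_j|^p}{\|g\|_p^p},\qquad j\in[d]. \tag{1}$$

All methods start at the origin.

### B. Optimization

**Definition 1.** *A differentiable function $f$ has $L$-Lipschitz component-wise gradients if, for all $w$, $j$ and $h$,*

$$|\nabla_jf(w+he^j)-\nabla_jf(w)|\le L|h|.$$

Integrating along a coordinate gives

$$f(w+he^j)\le f(w)+h\nabla_jf(w)+\tfrac L2h^2. \tag{2}$$

**Definition 2.** *The class $\mathcal C(L,R)$ consists of the convex functions on $\mathbb R^d$ that have $L$-Lipschitz component-wise gradients, have a minimizer $w^*$ with $\|w^*\|_1\le R$, and attain their minimum on every coordinate subspace.*

For such a function and each $S\subseteq[d]$, fix a minimizer $w(S)$ among the vectors supported on $S$. Put

$$g(S)=\nabla f(w(S)),\qquad \delta(S)=f(w(S))-f(w^*).$$

The gap $\delta(S)$ is nonincreasing in $S$. We also set $\nu_j=|w_j^*|/R$ and $\nu(S)=\sum_{j\in S}\nu_j$, so that $\nu([d])\le1$.

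### C. Sampling Model

**Definition 3.** *A $p$-proportional method maintains a set $S$, initially empty, and a list of stored gradients. It performs two operations in any order.*

- *Refresh: choose $w$ supported on $S$ and store $\nabla f(w)$.*
- *Draw: choose a stored gradient $g\ne0$, sample an index whose conditional law given the past is $P_g^{(p)}$, and add it to $S$.*

*The method has budget $(T,B)$ if it makes at most $T$ draws and $B$ refreshes. Its output $\hat w$ must be supported on the final set $S$. A mixed method may also spend any of its draws on a uniformly random index.*

The choices may be randomized and may depend on the past and on $f$ in any way. Our lower bounds therefore hold even for methods that know $f$. Our algorithms use only restricted minimizers and stored gradients, and they need neither $L$ nor $R$.

## III. Problem Setups and Algorithms

We study the minimax error

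$$\mathcal E_p(T,B)=\inf_{\text{methods}}\ \sup_{f\in\mathcal C(L,R)}\mathbb E\,[f(\hat w)-f(w^*)], \tag{3}$$

where the infimum is over $p$-proportional methods with budget $(T,B)$. The same quantity for mixed methods is $\mathcal E_p^{\rm mix}(T,B)$. It is at most $\mathcal E_p(T,B)$.

### A. Fresh Gradients

PSCD draws $J$ from $P_g^{(1)}$, where $g=\nabla f(w)$, and subtracts $\|g\|_1\operatorname{sgn}(g_J)e^J/(\alpha L)$ from $w$. Running it for $T$ iterations is a 1-proportional method with budget $(T,T)$.

The general guarantee in [1] takes $\alpha\ge d$. On $f(w)=\frac L2(w_1-R)^2$, this choice leaves error $\frac12LR^2(1-1/\alpha)^{2T}\ge\frac7{16}LR^2$ for every $T\le d/16$. On the same function, uniform draws alone leave expected error at least $\frac12LR^2(1-T/d)$. Algorithm 1 keeps the proportional rule and minimizes over all drawn coordinates.

**Algorithm 1** Corrective Proportional Sampling

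> **Require:** $p$, $T$
>
> Set $S_0=\emptyset$. For $t=1,\dots,T$:
>
> 1. Compute $g_t=g(S_{t-1})$. If $g_t=0$, return $w(S_{t-1})$.
> 2. Draw $J_t$ from $P_t=P^{(p)}_{g_t}$ and set $S_t=S_{t-1}\cup\{J_t\}$.
>
> **Return** $w(S_T)$.

### B. Stale Gradients

For $p=1$, Algorithm 2 computes one gradient per round and draws two batches of size $\tau$. In the *pure* version, the first batch of round $b\ge2$ comes from

$$Q_b=\frac1{b-1}\sum_{c<b}P_c, \tag{4}$$

where $P_c$ is the proportional distribution of round $c$. This amounts to picking an earlier gradient uniformly and drawing from it. In the *mixed* version, $Q_b$ is uniform on $[d]$.

**Algorithm 2** Corrective Proportional Sampling With Stale Gradients

> **Require:** number of rounds $n$, batch size $\tau$
>
> Set $S_0=\emptyset$. For $b=1,\dots,n$:
>
> 1. If $b=1$, set $A_b=\emptyset$. Otherwise, independently draw $I_1,\dots,I_\tau$ from $Q_b$ and $U$ uniformly from $\{0,\dots,\tau-1\}$, and set $A_b=S_{b-1}\cup\{I_1,\dots,I_U\}$.
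> 2. Compute $g_b=g(A_b)$. If $g_b=0$, return $w(A_b)$.
> 3. Make $\tau$ independent draws from $P_b=P^{(1)}_{g_b}$, and let $D_b$ be the set drawn.
> 4. Let $S_b$ consist of $S_{b-1}$ and all coordinates drawn in this round.
>
> **Return** $w(S_n)$.

The budget of Algorithm 2 is $(2n\tau,n)$. The random prefix in step 1 makes the new gradient small in mean square under $Q_b$.

## IV. Convergence Analysis

We begin with fresh gradients, where the main argument is simplest. We then analyze Algorithm 2 and show that both of its versions are optimal.

If an algorithm stops early, its output is exactly optimal. In that case we freeze the set of drawn coordinates, whose gap is zero, and set all remaining gradients and sampling probabilities to zero. The inequalities in expectation below remain valid under this convention.

### A. Optimal Rate With Fresh Gradients

**Theorem 1.** *For every $p\ge1$ and $1\le T\le d/16$,*

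$$\mathcal E_p(T,T)\asymp\mathcal E_p^{\rm mix}(T,T)\asymp LR^2\min\Big\{1,\ \frac1T\Big(\frac dT\Big)^{2/p}\Big\}. \tag{5}$$

*Algorithm 1 attains the upper bound. The lower bound holds on a quadratic function and for any number of refreshes.*

The proof uses three lemmas, which we also need for stale gradients.

**Lemma 1.** *Let $f\in\mathcal C(L,R)$. Then $\delta(\emptyset)\le LR^2/2$. For every $S$, the gradient $g(S)$ vanishes on $S$, and*

$$\delta(S)\le R\sum_j\nu_j|g_j(S)|, \tag{6}$$

$$g_j(S)^2\le2L\big(\delta(S)-\delta(S\cup\{j\})\big)\quad\text{for all }j. \tag{7}$$

*Proof:* The origin is a convex combination of the points $w^*-R\operatorname{sgn}(w_j^*)e^j$, with weights $\nu_j$, and of $w^*$. By (2), each of these points has error at most $LR^2/2$, which proves the first claim.

Optimality of $w(S)$ makes $g(S)$ vanish on $S$. Convexity then gives

$$\delta(S)\le g(S)^\top(w(S)-w^*)=-g(S)^\top w^*,$$

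which implies (6). For (7), apply (2) at $w(S)$ with $h=-g_j(S)/L$. ∎

The next lemma expresses the fact that the weight of $w^*$ can be collected only once.

**Lemma 2.** *Let $(\mathcal F_b)$ be a filtration and let $(D_b)$ be finitely many pairwise disjoint random subsets of $[d]$. If $\theta_b=\mathbb E[\nu(D_b)\mid\mathcal F_b]$, then $\mathbb E(\sum_b\theta_b)^2\le2$.*

*Proof:* Disjointness gives $\mathbb E[\sum_{c\ge b}\theta_c\mid\mathcal F_b]\le1$. Hence

$$\mathbb E\Big(\sum_b\theta_b\Big)^2\le2\,\mathbb E\sum_b\theta_b\sum_{c\ge b}\theta_c\le2\,\mathbb E\sum_b\theta_b\le2.\qquad∎$$

**Lemma 3.** *Let $\varepsilon_n\ge0$ and $\psi(n)>0$ be nonincreasing. Suppose that $\varepsilon_1\le\psi(1)$ and that, for all $n\ge1$,*

$$\psi(n)\le32\,\psi(2n),\qquad \varepsilon_{2n}^2\le\psi(n)\,\varepsilon_n.$$

*Then $\varepsilon_n\le2^{15}\psi(n)$ for all $n\ge1$.*

*Proof:* If $\varepsilon_n\le2^{10}\psi(n)$, then $\varepsilon_{2n}\le32\psi(n)\le2^{10}\psi(2n)$. So this stronger bound holds at every power of two. If $n$ is a power of two and $n\le n'<2n$, then $\varepsilon_{n'}\le\varepsilon_n\le2^{15}\psi(2n)\le2^{15}\psi(n')$. ∎

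*Proof of Theorem 1:* We start with the upper bound. Let $\varepsilon_n=\mathbb E\,\delta(S_n)$ in Algorithm 1, and let $\mathcal F_t$ contain the history before $J_t$ is drawn. Put $N_t=\|g_t\|_p$ and $\theta_t=\sum_j\nu_jP_t(j)$. Since $|g_{t,j}|=N_tP_t(j)^{1/p}$, inequality (6) and Hölder's inequality give

$$\delta(S_{t-1})\le RN_t\theta_t^{1/p}. \tag{8}$$

Moreover,

$$d^{-2/p}N_t^2\overset{(a)}\le\sum_jP_t(j)g_{t,j}^2\overset{(b)}\le2L\,\mathbb E[\delta(S_{t-1})-\delta(S_t)\mid\mathcal F_t], \tag{9}$$

where (a) uses $\sum_jP_t(j)^{1+2/p}\ge d^{-2/p}$ and (b) uses (7).

Let $\Theta=\sum\theta_t$ and $X=\sum N_t^2$, with both sums over $n<t\le2n$. By (9), $\mathbb EX\le2Ld^{2/p}\varepsilon_n$. The indices $J_t$ are distinct because $g_t$ vanishes on $S_{t-1}$. Lemma 2 therefore gives $\mathbb E\Theta^2\le2$, and so $\mathbb E\Theta^{2/p}\le2$.

Some $t$ in this range has both $\theta_t\le3\Theta/n$ and $N_t^2\le3X/n$. By (8),

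$$\delta(S_{2n})\le R\,(3X/n)^{1/2}(3\Theta/n)^{1/p}.$$

Taking expectations and applying Cauchy–Schwarz,

$$\varepsilon_{2n}^2\le108\,LR^2\,\frac{d^{2/p}}{n^{1+2/p}}\,\varepsilon_n.$$

Lemma 3 and the bound $\varepsilon_T\le LR^2/2$ prove the upper bound in (5).

For the lower bound, set

$$k=\big\lceil4T(16T/d)^{2/p}\big\rceil,\quad m=\lfloor d/k\rfloor-1,\quad r=(m/2)^{2/(p+2)},\quad a=r^{-1/2}.$$

We have $k\le4T\le d/4$. It follows that $m\ge d/(2k)\ge2$, that $1\le r\le m/2$, and that

$$kr\ge k^{p/(p+2)}(d/4)^{2/(p+2)}\ge4T. \tag{10}$$

Take $k$ disjoint blocks $w^1,\dots,w^k$ of $m+1$ coordinates. Each block has one *target* $x$ and $m$ *decoys* $v_1,\dots,v_m$. Define

$$h(x,v)=\Big(1-x-a\sum_iv_i\Big)^2+\sum_iv_i^2,\qquad f(w)=\frac{LR^2}{4k^2}\sum_{s=1}^kh\Big(\frac kRw^s\Big). \tag{11}$$

The diagonal entries of the Hessian of $h$ are at most $4$. Setting every target to $R/k$ and all other coordinates to zero gives $f=0$. A nonnegative quadratic attains its minimum on every subspace, so $f\in\mathcal C(L,R)$.

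Call a block *open* if its target has not been drawn and at most $r$ of its decoys have been drawn. Every stored gradient was evaluated at a point supported on the current set $S$. At such a point, the partial derivative for an undrawn decoy is exactly $a$ times that for its target. An open block has at least $m/2$ undrawn decoys. Their total probability is therefore at least $(m/2)a^p=r$ times that of the target.

Consequently, a proportional draw hits the target of some open block with conditional probability at most $1/r$. The same holds for a uniform draw, since $k/d\le1/r$. In expectation, at most $T/r$ blocks cease to be open through such hits. At most $T/r$ others do so by receiving more than $r$ decoys. By (10), the expected number of open blocks at the end is at least $k-2T/r\ge k/2$.

In an open block, the output has $x=0$ and at most $r$ nonzero decoys. With $y=a\sum_iv_i$, Cauchy–Schwarz gives $\sum_iv_i^2\ge y^2$, and hence $h\ge(1-y)^2+y^2\ge1/2$. Therefore

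$$\mathbb Ef(\hat w)\ge\frac{LR^2}{16k}.$$

Since $k\le\lceil1024\,T^{1+2/p}/d^{2/p}\rceil$, this proves the lower bound. ∎

### B. Analysis of Sampling With Stale Gradients

**Theorem 2.** *Let $f\in\mathcal C(L,R)$ and $n,\tau\ge1$. The output of Algorithm 2 satisfies*

$$\mathbb E[f(\hat w)-f(w^*)]\le CLR^2\Big(\frac{d^2}{(n\tau)^3}+\chi\,\frac{d^2}{(n\tau)^2n^3}+\frac1{n^3}\Big), \tag{12}$$

*where $C$ is an absolute constant, $\chi=1$ for the pure version, and $\chi=0$ for the mixed version.*

The pure version has two ways to make progress. If the distributions of different rounds overlap, draws from the older ones reduce the current gradient. If they are nearly disjoint, each is concentrated on few coordinates, and a single fresh draw gives a large decrease. The following inequality combines the two cases.

**Lemma 4.** *For nonnegative numbers $x_1,\dots,x_n$,*

$$\Big(\sum_bx_b\Big)^3\le27\Big(\sum_bx_b^3+n\sum_{c<b}x_cx_b^2\Big). \tag{13}$$

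*Proof:* Let $s=\sum_bx_b$. The claim is immediate if some $x_b\ge s/3$. Otherwise, split the sequence just after its partial sum first reaches $s/3$. Both parts have sum at least $s/3$, so the squares in the second part add up to at least $s^2/(9n)$. Hence $\sum_{c<b}x_cx_b^2\ge s^3/(27n)$. ∎

*Proof of Theorem 2:* The rounds do not depend on the horizon, so we can compare $\varepsilon_n=\mathbb E\,\delta(S_n)$ with $\varepsilon_{2n}$ along one run. Let $\mathcal F_b$ contain the history through step 2 of round $b$. Define

$$\Delta_b=\delta(S_{b-1})-\delta(S_b),\qquad N_b=\|g_b\|_1,\qquad \pi_b(j)=1-(1-P_b(j))^\tau,$$

$$\theta_b=\sum_j\nu_j\pi_b(j),\qquad \mu_b=\max_j\pi_b(j)g_{b,j}^2.$$

Here $\pi_b(j)=\Pr(j\in D_b\mid\mathcal F_b)$. With $b$ ranging over $n<b\le2n$, put

$$\Theta=\sum_b\theta_b,\quad M=\sum_b\mu_b,\quad X=\sum_{b,j}P_b(j)g_{b,j}^2,\quad Y=\sum_{b,j}Q_b(j)g_{b,j}^2.$$

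We first show that

$$\mathbb E\Theta^2\le2,\qquad \mathbb EM\le2L\varepsilon_n,\qquad \mathbb EX\le2L\varepsilon_n,\qquad \mathbb EY\le\frac{2L\varepsilon_n}{\tau}. \tag{14}$$

The gradient $g_b$ vanishes on $A_b\supseteq S_{b-1}$. The sets $D_b$ are therefore disjoint, and Lemma 2 gives the first bound.

For $j\in D_b$ we have $S_{b-1}\subseteq A_b\subseteq A_b\cup\{j\}\subseteq S_b$, so (7) gives $g_{b,j}^2\le2L\Delta_b$. It follows that both $\mu_b$ and $\sum_jP_b(j)g_{b,j}^2$ are at most $2L\,\mathbb E[\Delta_b\mid\mathcal F_b]$. Since $\sum_b\Delta_b\le\delta(S_n)$, we obtain the second and third bounds.

For the last bound, fix $b$ and write $A^u=S_{b-1}\cup\{I_1,\dots,I_u\}$. Then

$$\begin{aligned}
\mathbb E\sum_jQ_b(j)g_{b,j}^2&\overset{(a)}=\frac1\tau\sum_{u=0}^{\tau-1}\mathbb E\,g_{I_{u+1}}(A^u)^2\\
&\overset{(b)}\le\frac{2L}\tau\,\mathbb E[\delta(A^0)-\delta(A^\tau)]\le\frac{2L}\tau\,\mathbb E\Delta_b.
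\end{aligned}$$

Here (a) holds because $U$ is independent and uniform, and $I_{u+1}$ has law $Q_b$ given the earlier draws. Step (b) applies (7) and telescopes. Summing over $b$ completes the proof of (14).

Next we bound $\delta(S_{2n})$ on each sample path. We may assume that it is positive, so the algorithm has not stopped. Note that

$$\pi_b(j)\ge1-e^{-\tau P_b(j)}\ge\tfrac12\min\{1,\tau P_b(j)\}.$$

If $\tau P_b(j)\le1$, then $|g_{b,j}|=N_bP_b(j)\le2\pi_b(j)N_b/\tau$. Otherwise $\pi_b(j)\ge1/2$, and $|g_{b,j}|\le\sqrt{2\mu_b}\le2\pi_b(j)\sqrt{2\mu_b}$. Substituting these bounds in (6) gives

$$\delta(S_{2n})\le\delta(A_b)\le2R\,\theta_b\Big(\frac{N_b^2}{\tau^2}+2\mu_b\Big)^{1/2}. \tag{15}$$

Let $G$ be the set of rounds $n<b\le2n$ with $\theta_b\le4\Theta/n$ and $\mu_b\le4M/n$. Each condition fails in at most $n/4$ rounds, so $|G|\ge n/2$. With $N=\min_{b\in G}N_b$, inequality (15) yields

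$$\delta(S_{2n})\le\frac{8R\Theta}n\Big(\frac{N^2}{\tau^2}+\frac{8M}n\Big)^{1/2}. \tag{16}$$

On paths with $\delta(S_{2n})=0$ we set $N=0$, so that (16) and the bounds on $N$ below hold on all paths.

In the pure version, let $s_j=\sum_{b\in G}P_b(j)$, so that $\sum_js_j\ge n/2$. Then

$$\begin{aligned}
\frac{N^2n^3}{8d^2}&\overset{(a)}\le N^2\sum_js_j^3\\
&\overset{(b)}\le27\sum_j\sum_{b\in G}\Big(P_b(j)+n\sum_{c\in G,\,c<b}P_c(j)\Big)N^2P_b(j)^2\\
&\overset{(c)}\le27\,(X+2n^2Y).
\end{aligned} \tag{17}$$

Step (a) is Jensen's inequality and (b) is Lemma 4. Step (c) uses $NP_b(j)\le|g_{b,j}|$ for $b\in G$, together with $\sum_{c<b}P_c=(b-1)Q_b\le2nQ_b$.

In the mixed version, $N_b^2\le d\|g_b\|_2^2=d^2\sum_jQ_b(j)g_{b,j}^2$. Summing over $G$ gives $N^2\le2d^2Y/n$. By (14), both versions satisfy

$$\mathbb EN^2\le864\,Ld^2\varepsilon_n\Big(\frac1{n\tau}+\frac\chi{n^3}\Big). \tag{18}$$

Taking expectations in (16) and using Cauchy–Schwarz, (14) and (18), we obtain

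$$\varepsilon_{2n}^2\le\frac{128R^2}{n^2}\Big(\frac{\mathbb EN^2}{\tau^2}+\frac{16L\varepsilon_n}n\Big)\le\psi(n)\,\varepsilon_n,$$

where

$$\psi(n)=2^{17}LR^2\Big(\frac{d^2}{\tau^3n^3}+\chi\frac{d^2}{\tau^2n^5}+\frac1{n^3}\Big).$$

We have $\psi(n)\le32\psi(2n)$ and $\varepsilon_1\le LR^2/2\le\psi(1)$. Lemma 3 now gives (12). ∎

### C. Optimal Tradeoff Between Draws and Gradients

**Theorem 3.** *For $1\le B\le T\le d/16$,*

$$\mathcal E_1(T,B)\asymp LR^2\min\Big\{1,\ \frac{d^2}{T^3}+\frac{d^2}{T^2B^3}\Big\}, \tag{19}$$

$$\mathcal E_1^{\rm mix}(T,B)\asymp LR^2\min\Big\{1,\ \frac{d^2}{T^3}+\frac1{B^3}\Big\}. \tag{20}$$

*Proof:* Returning the origin gives error at most $LR^2/2$, which settles the upper bounds for $T=1$. For $T\ge2$, run Algorithm 2 with $n=\min\{B,\lfloor T/2\rfloor\}$ and $\tau=\lfloor T/(2n)\rfloor$. This respects the budget, and it has $n\ge B/3$ and $n\tau\ge T/4$. The output is never worse than the origin. Both upper bounds follow from Theorem 2, where for (19) we also use $T\le d$.

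For the lower bounds, Theorem 1 already supplies $LR^2\min\{1,d^2/T^3\}$ up to a constant. It remains to obtain the terms involving $B$.

*Lower bound in (19).* We may assume $B^3\le T$, since otherwise the term $d^2/T^3$ dominates. Set

$$k=\Big\lceil\frac{256\,T^2B^3}{d^2}\Big\rceil,\qquad m=\Big\lfloor\frac d{4B}\Big\rfloor,\qquad a=\frac1{\sqrt{kB}}.$$

Then $k\le T$, $m\ge d/(8B)$ and $k+(B+1)m\le d$. Designate $k$ targets and $B+1$ disjoint groups of $m$ decoys. In the rescaled vector $kw/R$, let $x_1,\dots,x_k$ be the targets, and let $v_i$ be the *sum* of the entries in group $i$. Define

$$h(x,v)=\sum_{j=1}^k(1-x_j-av_1)_+^2+\sum_{i=1}^B(v_i-v_{i+1})^2,\qquad f(w)=\frac{LR^2}{4k^2}\,h(x,v), \tag{21}$$

where $z_+=\max\{z,0\}$.

The function $h$ is convex, and its component-wise Lipschitz constants are at most $4$ because $ka^2\le1$. Setting all targets of $w$ to $R/k$ and all other coordinates to zero gives $f=0$. Also, $h$ is the squared distance from an affine image of $w$ to a polyhedral cone. Its infimum over a coordinate subspace is thus the squared distance between two polyhedra, which is attained. Hence $f\in\mathcal C(L,R)$.

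We claim that the $b$-th stored gradient is supported on the targets and groups $1,\dots,b$. By induction, it is evaluated at a point with $v_i=0$ for all $i\ge b$. At such a point $\partial h/\partial v_i=0$ for $i>b$, which proves the claim. In particular, group $B+1$ is never drawn, and the output has $v_{B+1}=0$.

Let $u$ be the number of undrawn targets, and put $y=av_1$ at the output. By Cauchy–Schwarz, the second sum in (21) is at least $v_1^2/B=ky^2$. Therefore

$$h\ge u(1-y)_+^2+ky^2\ge u/2. \tag{22}$$

It remains to show that targets are rarely drawn. The partial derivatives of the second sum in (21) add up to zero. So at every point,

$$\sum_{i=1}^{B+1}\frac{\partial h}{\partial v_i}=a\sum_{j=1}^k\frac{\partial h}{\partial x_j}.$$

The terms on the right are all nonpositive, so they cannot cancel. Each derivative on the left is shared by $m$ decoys. Thus, in every gradient, the decoys carry at least $ma$ times the $\ell_1$ mass of the targets. A draw hits a target with conditional probability at most $1/(ma)$, and

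$$\mathbb Eu\ge k-\frac{T\sqrt{kB}}m\ge k-\frac{8TB^{3/2}}d\sqrt k\ge\frac k2.$$

With (22), this gives $\mathbb Ef(\hat w)\ge LR^2/(16k)$, which proves (19).

*Lower bound in (20).* Put $\ell=2B$, and let $c\in\mathbb R^\ell$ have entries $c_i=2\ell+1-i$. With $\mathcal Y=\{y\in\mathbb R^\ell:y\ge0,\ \sum_iy_i\le1\}$ and $\sigma=R/(2\ell^2)$, define

$$\varphi(z)=\max_{y\in\mathcal Y}\Big(y^\top z-\tfrac12\|y\|_2^2\Big),\qquad f(w)=L\sigma^2\varphi\Big(c-\frac{(w_1,\dots,w_\ell)}\sigma\Big). \tag{23}$$

The function $\varphi$ is convex and nonnegative, with $\varphi(0)=0$. Its gradient is the Euclidean projection onto $\mathcal Y$, which is 1-Lipschitz. The minimizer $\sigma c$ of $f$ has $\ell_1$ norm at most $R$. Since $\varphi$ is nondecreasing in each $z_i$ and constant in $z_i$ on $z_i\le0$, the minimum over vectors supported on $S$ is attained by setting $w_i=\sigma c_i$ for $i\in S\cap[\ell]$. Hence $f\in\mathcal C(L,R)$.

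The projection has the form $y_i=(z_i-\lambda)_+$ for some $\lambda\ge0$, and $y_i\le1$ forces $\lambda\ge z_i-1$. Suppose that $i<i'$ in $[\ell]$ are both undrawn when a gradient is evaluated. Then $z_{i'}=c_{i'}\le c_i-1=z_i-1$, so $y_{i'}=0$. Each refresh therefore exposes at most one undrawn coordinate, and proportional draws add at most $B$ new coordinates in total.

To cover $[\ell]$, uniform draws must hit it at least $B$ times. The expected number of such hits is at most $T\ell/d\le B/8$. By Markov's inequality, some $i\in[\ell]$ remains undrawn with probability at least $7/8$. In that event, taking $y=e^i$ shows that $\varphi\ge c_i-1/2\ge\ell$ at the output. Consequently,

$$\mathbb Ef(\hat w)\ge\frac78\,L\sigma^2\ell\ge\frac{LR^2}{40B^3}.\qquad∎$$

To express the result in terms of a target error $\epsilon$, let $K=LR^2/\epsilon$ and suppose $1\ll K\ll d$. The optimal number of draws is of order $d^{2/3}K^{1/3}$, compared with the $dK$ iterations required by the PSCD bound. To attain this order with proportional draws alone, order $d^{2/9}K^{1/9}$ full gradients are necessary and sufficient. With uniform draws allowed, the corresponding number is $K^{1/3}$, which does not depend on the dimension.

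## V. Conclusion

We determined, up to absolute constants, the minimax error of proportional coordinate sampling on $\mathcal C(L,R)$ for $B\le T\le d/16$. In this model, the results answer the question about stale gradients raised in [1]. For $d^{2/3}\ll T\le d/16$, the fresh-gradient rate can be kept exactly when the average number of draws per gradient is $O(T^{2/3})$. Allowing uniform draws extends this to $O(d^{2/3})$.

The lower bounds apply to every update rule that changes only drawn coordinates. The matching algorithms minimize exactly over those coordinates, and we have not charged for that work. It remains open whether the same rates can be reached with a bounded number of coordinate updates per draw. The hard instances for the terms involving $B$ are piecewise quadratic, so least squares may admit a better tradeoff. We also leave open the tradeoff with stale gradients for $p>1$.
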